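# Reducing the logarithmic oversampling in uniform recovery from independent nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the uniform error of recovery from i.i.d. nodes in reproducing kernel Hilbert spaces with a continuous kernel on a compact domain. Pozharska and Ullrich bounded this error in terms of singular numbers and the Christoffel function, with an oversampling factor of order $\log n$. For a regularized least squares operator we replace this factor by a free parameter $p\ge1$. In return, the Christoffel function is replaced by a Schatten-norm version $N_p$, and the sampling density has to dominate an explicit spectral function. Taking $p$ of order $\log n$ gives their estimate at their nodes, with smaller constants. If the singular numbers decay polynomially, at a rate that compensates the growth of the Christoffel function, and $N_p$ has the same polynomial growth for one finite $p$, then the expected error has no logarithm. For Legendre-type Sobolev spaces on unions of cubes, with uniform, Chebyshev or intermediate sampling densities, the new bound has the best order that any method can reach with these nodes.

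**Keywords and phrases:** sampling recovery, uniform norm, random nodes, regularized least squares, Christoffel function

**AMS Mathematics Subject Classification:** 41A25, 41A63, 46E22, 60B20, 94A20

## 1 Introduction

Let $H(K)$ be a reproducing kernel Hilbert space with a continuous kernel on a compact set $D\subset\mathbb R^d$. This note is about recovering its elements in $\ell_\infty(D)$ from their values at i.i.d. nodes $\mathbf X=(\mathbf x^1,\dots,\mathbf x^n)$. A single draw has to serve the whole unit ball, so the worst-case error is a random variable.

There are two classical benchmarks. The approximation number $a_n$ is the smallest worst-case error of a linear operator of rank less than $n$. The sampling number $g_n$ is the smallest worst-case error of a linear method using $n$ freely chosen nodes. Neither describes what happens when the distribution of the nodes is prescribed.

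For the $L_2$-error, weighted least squares at independent nodes was analysed by Krieg and Ullrich [8], and further in [5, 9]. Pozharska and Ullrich [14] treated the uniform norm. Let $\sigma_k$ be the singular numbers of the embedding into $L_2(D,\varrho_D)$, and let $N(m)$ be the supremum of the Christoffel function, see Section 2. For $r>1$, $m=\lfloor n/(c_1r\log n)\rfloor$ and nodes with the density (4.4) below, their operator $\widetilde S^m_{\mathbf X}$ satisfies

$$
\sup_{\|f\|_{H(K)}\le1}\|f-\widetilde S^m_{\mathbf X}f\|_\infty^2\le c_3\max\Big\{\frac{N(m)}m\sum_{k\ge\lfloor m/2\rfloor}\sigma_k^2,\ \sum_{k\ge\lfloor m/4\rfloor}\frac{N(4k)\sigma_k^2}k\Big\}\tag{1.1}
$$

with probability at least $1-c_2n^{1-r}$. This is the form given in [13], with $(c_1,c_2,c_3)=(20,3,122)$.

Later work removed the logarithm by selecting the nodes, see [3, 4, 7, 10]. In particular, Neumayer and Ullrich [11] proved the sharp inequality $g_n\le\frac{n+1}{n-m+1}a_{m+1}$, $n\ge m$, for all bounded kernels. Drawing repeatedly from their nodes gives a good i.i.d. scheme, but only for that discrete distribution and again with logarithmic oversampling. For independent nodes the logarithm cannot always be avoided, as isotropic Sobolev spaces show [6].

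We show that the logarithm can be tied to the number of directions in which the Christoffel function is nearly attained. To this end we introduce numbers $N_p(m)$ with $N(m)\le N_p(m)\le m^{1/p}N(m)$. Let $\eta_k$ be the $L_2$-normalized singular functions, let $p\ge1$ and $\kappa>0$, and suppose that the density $\varrho$ of the nodes satisfies

$$
n\varrho\ge2p\sum_{k}\log(1+\sigma_k^2/\kappa)\,|\eta_k|^2 .\tag{1.2}
$$

Then the worst-case error of a regularized least squares operator of rank less than $m$ satisfies

$$
\big(\mathbb E\,\mathrm{err}(\mathbf X)^{2p}\big)^{1/(2p)}\le\sqrt{2^{1/p}\kappa N_p(m)}+\sup_{\mathbf x\in D}\Big(\sum_{k\ge m}\sigma_k^2|\eta_k(\mathbf x)|^2\Big)^{1/2},\tag{1.3}
$$

see Theorem 4.1. If $\sigma_k\asymp k^{-\alpha}$ with $\alpha>1/2$ and $\kappa=\sigma_m^2$, then (1.2) can be met with $n\asymp pm$ nodes. A second part of the theorem has a weaker condition on the density. For $p=r\log n$ it yields (1.1) for the new operator, for every kernel and at the same nodes, with the constants $(8,1,47)$.

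For the univariate Legendre–Sobolev space of smoothness $s>1$ studied in [13, 14], we obtain the expected error $n^{-(s-1)/2}$ for uniform nodes and $n^{-(s-1)}$ for the weighted densities. The bounds given there are at best the same powers of $n/\log n$. More generally, for such spaces on $J$ disjoint cubes and failure probability $\delta$, the oversampling factor is $\log(J/\delta)$. A lower bound for all methods shows that this is the right order in $n$, $J$ and $\delta$ jointly (Theorem 6.1).

Three limitations should be kept in mind. Our operator contains a penalty term and is not the one in [14]. We do not improve the bound of [11] for sampling numbers. Finally, when $N(m)=O(m)$, or when the failure probability is required to be a negative power of $n$, we do not claim a better order than (1.1).

The proof adds one node at a time and compares a random operator with a deterministic one. For first moments, a similar scheme was used by Chen, Epperly, Tropp and Webber [2] for randomly pivoted Cholesky. The sum $\sum_k\log(1+\sigma_k^2/\kappa)$ appears in the learning curve approximations of Sollich and Halees [15]. The function in (1.2) is an integral of the ridge leverage functions used by Bach [1]. What the uniform norm requires in addition is a bound for all Schatten moments, tested against operators that need not commute with the integral operator (Proposition 3.2).

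**Notation.** We write $\log$ for the natural logarithm, $t_+=\max\{t,0\}$, and $\|\cdot\|_\infty$ for the supremum norm on $D$. The order of self-adjoint operators is $\preceq$, and $(u\otimes u)f=(f,u)u$. For a positive semidefinite matrix $\mathbf C$, the expression $\operatorname{tr}\mathbf C^p$ is the trace of its $p$-th power, and $\|\mathbf C\|_{S_p}=(\operatorname{tr}\mathbf C^p)^{1/p}$. The symbols $\lesssim$ and $\asymp$ hide constants whose dependence is stated where it matters.

## 2 Reproducing kernel Hilbert spaces

Throughout, $K$ is a continuous kernel on the compact set $D$, the space $H(K)$ is infinite dimensional, and $\varrho_D$ is a finite Borel measure with full support. Unmarked inner products are those of $H(K)$. Put $K_{\mathbf x}=K(\cdot,\mathbf x)$ and

$$
W=\int_DK_{\mathbf x}\otimes K_{\mathbf x}\,d\varrho_D(\mathbf x).
$$

By Mercer's theorem, $W$ has an orthonormal eigenbasis $(e_k)$ with eigenvalues $\lambda_k=\sigma_k^2$, where $\lambda_1\ge\lambda_2\ge\dots>0$. The functions $\eta_k=e_k/\sigma_k$ are orthonormal in $L_2(D,\varrho_D)$.

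Let $P_{m-1}$ be the orthogonal projection onto $V_m=\operatorname{span}\{\eta_1,\dots,\eta_{m-1}\}$, and set

$$
N(m)=\sup_{\mathbf x\in D}\sum_{k<m}|\eta_k(\mathbf x)|^2,\qquad T_m^2=\sup_{\mathbf x\in D}\sum_{k\ge m}|e_k(\mathbf x)|^2 .
$$

Thus $T_m$ is the norm of $\mathrm{Id}-P_{m-1}\colon H(K)\to\ell_\infty(D)$. For $m\ge4$ we have, as in [13, (10)],

$$
T_m^2\le2\sum_{k\ge\lfloor m/4\rfloor}\frac{N(4k)\sigma_k^2}k.\tag{2.1}
$$

Indeed, bound $N(4k)$ from below by $\sum_{i<4k}|\eta_i(\mathbf x)|^2$. For $i\ge m$, the terms with $i/2\le k\le i$ then contribute at least $|e_i(\mathbf x)|^2\log 2$ to the sum.

The number $N(m)$ is the best constant in $\|g\|_\infty^2\le N(m)\|g\|_{L_2}^2$ on $V_m$. We allow other quadratic forms on the right. For $m\ge2$, call a positive semidefinite matrix $\mathbf C$ *admissible* if

$$
\Big\|\sum_{k<m}c_k\eta_k\Big\|_\infty^2\le\mathbf c^*\mathbf C\mathbf c\qquad\text{for all }\mathbf c\in\mathbb C^{m-1},
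$$

and define

$$
N_p(m)=\min\{\|\mathbf C\|_{S_p}:\mathbf C\text{ admissible}\},\qquad1\le p<\infty.
$$

Every admissible matrix has spectral norm at least $N(m)$, and $N(m)\mathbf I$ is admissible. Hence

$$
N(m)\le N_p(m)\le(m-1)^{1/p}N(m).\tag{2.2}
$$

**Lemma 2.1.** (i) *Let $\mathbf y_j\in D$ be finitely many points, and let $\omega_j,b>0$. Suppose that all $g\in V_m$ satisfy*

$$
\|g\|_\infty^2\le b\max_j|g(\mathbf y_j)|^2,\qquad\sum_j\omega_j|g(\mathbf y_j)|^2\le\|g\|_{L_2}^2 .
$$

*Then $N_p(m)\le b\,\big(\sum_j\omega_j^{-p}\big)^{1/p}$.*

(ii) *Let $b_j$ be the approximation numbers of the embedding of $(V_m,\|\cdot\|_{L_2})$ into $\ell_\infty(D)$, so that $b_1^2=N(m)$. Then*

$$
\sup_j\,j^{1/(2p)}b_j\le N_p(m)^{1/2}\le4\sum_{l\ge0}2^{l/(2p)}b_{2^l}.
$$

*Proof.* (i) The matrix $\mathbf U=(\sqrt{\omega_j}\,\eta_k(\mathbf y_j))_{j,k}$ is a contraction, and $b\,\mathbf U^*\operatorname{diag}(1/\omega_j)\mathbf U$ is admissible.

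(ii) Removing the first $j-1$ eigendirections of an admissible $\mathbf C$ shows that $b_j^2$ is at most its $j$-th largest eigenvalue. This eigenvalue is at most $j^{-1/p}\|\mathbf C\|_{S_p}$, which proves the left inequality.

Take differences of best approximations of rank less than $2^{l+1}$ and $2^l$. This writes the embedding as a finite sum of operators $A_l$ with $\operatorname{rank}A_l\le2^{l+2}$ and $\|A_l\|\le2b_{2^l}$. Omit the terms that vanish. Let $E_l$ be the orthogonal projection onto $(\ker A_l)^\perp$, and put $\alpha_l=(\operatorname{rank}A_l)^{1/(2p)}\|A_l\|$ and $\alpha=\sum_l\alpha_l$. By the Cauchy–Schwarz inequality, $\alpha\sum_l\alpha_l^{-1}\|A_l\|^2E_l$ is admissible. Its $S_p$-norm is at most $\alpha^2$. ∎

So $N_p(m)\lesssim N(m)$ holds for some finite $p$ exactly when $b_j\lesssim j^{-\varepsilon}b_1$ for some $\varepsilon>0$, both uniformly in $m$.

**Remark 2.2** (Linear growth). An admissible $\mathbf C$ is invertible, and $\boldsymbol\eta=(\eta_k)_{k<m}$ satisfies $\boldsymbol\eta(\mathbf x)^\top\mathbf C^{-1}\overline{\boldsymbol\eta(\mathbf x)}\le1$. Integration gives $\operatorname{tr}\mathbf C^{-1}\le\varrho_D(D)$, and therefore $N_p(m)\ge(m-1)^{1+1/p}/\varrho_D(D)$. If $N(m)=O(m)$, the upper bound in (2.2) thus has the right order.

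## 3 A moment bound for random operators

For $t\ge0$ and $\kappa>0$ put

$$
Q_t=(I+tW)^{-1},\qquad q_t(\mathbf x)=(Q_tK_{\mathbf x},K_{\mathbf x})=\sum_k\frac{|e_k(\mathbf x)|^2}{1+t\lambda_k},
$$

$$
\Phi_\kappa(\mathbf x)=\int_0^{1/\kappa}q_t(\mathbf x)\,dt=\sum_k\log(1+\lambda_k/\kappa)\,|\eta_k(\mathbf x)|^2 .
$$

Let $\varrho$ be a probability density with respect to $\varrho_D$, and let $\mathbf x^1,\dots,\mathbf x^n$ be i.i.d. with this density. For $\tau>0$ set $v=n\tau\varrho$ and

$$
\Pi_{\mathbf X}=\Big(I+\sum_{i=1}^n\frac{K_{\mathbf x^i}\otimes K_{\mathbf x^i}}{v(\mathbf x^i)}\Big)^{-1}.\tag{3.1}
$$

We use the same notation for other finite families of points, always with the same function $v$. Adding points decreases this operator.

**Lemma 3.1.** *Let $p\ge1$ and let $\mathbf M,\mathbf M'$ be positive semidefinite matrices. Then*

$$
\operatorname{tr}\mathbf M^p-p\operatorname{tr}\big(\mathbf M^{p-1}(\mathbf M-\mathbf M')\big)\le\operatorname{tr}\mathbf M'^p.\tag{3.2}
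$$

*If $\mathbf M'\preceq\mathbf M$, then also*

$$
\operatorname{tr}\mathbf M'^p\le\operatorname{tr}\mathbf M^p-\operatorname{tr}\big(\mathbf M^{p-1}(\mathbf M-\mathbf M')\big).\tag{3.3}
$$

*Proof.* The first inequality is the tangent inequality for the convex function $\mathbf M\mapsto\operatorname{tr}\mathbf M^p$ (Klein's inequality).

For the second, write $\mathbf M'=\mathbf M^{1/2}\mathbf T\mathbf M^{1/2}$ with $0\preceq\mathbf T\preceq\mathbf I$. Then $\mathbf M'$ has the same eigenvalues as $\mathbf T^{1/2}\mathbf M\mathbf T^{1/2}$. If $\mathbf y$ is a unit eigenvector of the latter and $\mathbf z=\mathbf T^{1/2}\mathbf y$, then $\|\mathbf z\|_2\le1$. Jensen's inequality gives $(\mathbf z^*\mathbf M\mathbf z)^p\le\mathbf z^*\mathbf M^p\mathbf z$. Summing over an orthonormal eigenbasis, we get $\operatorname{tr}\mathbf M'^p\le\operatorname{tr}(\mathbf M^p\mathbf T)=\operatorname{tr}(\mathbf M^{p-1}\mathbf M')$. ∎

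**Proposition 3.2.** *Let $p\ge1$, $\kappa>0$ and $0<\tau\le\kappa/(2p)$. Assume that $n\varrho\ge2p\,\Phi_\kappa$ almost everywhere. Then, for every $\ell\in\mathbb N$ and every linear map $Z\colon\mathbb C^\ell\to H(K)$,*

$$
\mathbb E\operatorname{tr}(Z^*\Pi_{\mathbf X}Z)^p\le2\operatorname{tr}(Z^*Q_{1/\kappa}Z)^p.\tag{3.4}
$$

*Proof.* The assumptions give

$$
p\,(\Phi_\kappa+v/\kappa)\le n\varrho\quad\text{a.e.}\tag{3.5}
$$

In particular, $K_{\mathbf x}=0$ for almost every $\mathbf x$ with $v(\mathbf x)=0$.

Say that a random, bounded, positive and invertible operator $\Pi$ is *dominated* by $Q_t$ if

$$
\mathbb E\operatorname{tr}(\mathbf B+Z^*\Pi Z)^p\le\operatorname{tr}(\mathbf B+Z^*Q_tZ)^p
$$

for all $Z\colon\mathbb C^\ell\to H(K)$ and all positive semidefinite $\mathbf B\in\mathbb C^{\ell\times\ell}$. The identity is dominated by $Q_0$.

*Step 1. Adding one node.* Let $\Pi$ be dominated by $Q=Q_t$. Put $\Gamma_t=\int(q_t+v)\,d\varrho_D$, and let $\delta>0$ satisfy $p\delta\Gamma_t\le1$. We update $\Pi$ at random, independently of $\Pi$. With probability $p\delta\Gamma_t$ we draw $\mathbf x$ with density $(q_t+v)/\Gamma_t$ and put

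$$
\Pi^+=\big(\Pi^{-1}+K_{\mathbf x}\otimes K_{\mathbf x}/v(\mathbf x)\big)^{-1}.
$$

Otherwise we put $\Pi^+=\Pi$. We claim that $\Pi^+$ is dominated by $Q_{t+\delta}$.

Fix $Z$ and $\mathbf B$, and put $\mathbf M=\mathbf B+Z^*QZ$. Suppose that $\mathbf x$ has been drawn. By the Sherman–Morrison formula,

$$
(\Pi^+f,f)=\min_{z\in\mathbb C}\Big[\big(\Pi(f-zK_{\mathbf x}),f-zK_{\mathbf x}\big)+v(\mathbf x)|z|^2\Big].\tag{3.6}
$$

We insert the value of $z$ that would be optimal for $Q$ in place of $\Pi$. Namely, let

$$
b=q_t(\mathbf x)+v(\mathbf x),\qquad\mathbf c=b^{-1}Z^*QK_{\mathbf x},
$$

$$
Z'\mathbf y=Z\mathbf y-(\mathbf c^*\mathbf y)K_{\mathbf x},\qquad\mathbf B'=\mathbf B+v(\mathbf x)\mathbf c\mathbf c^*.
$$

Taking $f=Z\mathbf y$ and $z=\mathbf c^*\mathbf y$ in (3.6) gives

$$
\mathbf B+Z^*\Pi^+Z\preceq\mathbf B'+Z'^*\Pi Z'.
$$

Expanding the product gives

$$
\mathbf B'+Z'^*QZ'=\mathbf M-b\,\mathbf c\mathbf c^*.
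$$

The pair $(Z',\mathbf B')$ depends on $\mathbf x$ but not on $\Pi$. Since the trace of the $p$-th power is monotone, domination and (3.3) yield

$$
\mathbb E\big[\operatorname{tr}(\mathbf B+Z^*\Pi^+Z)^p\,\big|\,\mathbf x\big]\le\operatorname{tr}(\mathbf M-b\,\mathbf c\mathbf c^*)^p\le\operatorname{tr}\mathbf M^p-b\operatorname{tr}(\mathbf M^{p-1}\mathbf c\mathbf c^*).
$$

If no node is drawn, the bound is $\operatorname{tr}\mathbf M^p$. The drawn node is distributed according to the sub-probability measure $p\delta\,b\,d\varrho_D$, and $b^2\mathbf c\mathbf c^*=Z^*Q(K_{\mathbf x}\otimes K_{\mathbf x})QZ$. Averaging therefore gives

$$
\mathbb E\operatorname{tr}(\mathbf B+Z^*\Pi^+Z)^p\le\operatorname{tr}\mathbf M^p-p\delta\operatorname{tr}(\mathbf M^{p-1}Z^*QWQZ).
$$

Now $Q_t-Q_{t+\delta}=\delta Q_tWQ_{t+\delta}\preceq\delta QWQ$. By (3.2) with $\mathbf M'=\mathbf B+Z^*Q_{t+\delta}Z$, the right-hand side is at most $\operatorname{tr}\mathbf M'^p$. This proves the claim.

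*Step 2. A Poisson sample.* Fix $\varepsilon>0$. Put $\delta=1/(\kappa L)$ and $t_j=j\delta$. Take $L\in\mathbb N$ so large that $\delta\lambda_1\le\varepsilon$ and

$$
1-e^{-(1+\varepsilon)y}\ge y\qquad\text{for }0\le y\le p\delta\Gamma_0.
$$

For $0\le j<L$, let $\mathcal X_j$ be independent Poisson processes with intensities $(1+\varepsilon)p\delta(q_{t_j}+v)\,d\varrho_D$. Since $\Gamma_{t_j}\le\Gamma_0$, the process $\mathcal X_j$ is nonempty with probability at least $p\delta\Gamma_{t_j}$. By discarding points at random, we can thus extract from $\mathcal X_j$ an update as in Step 1 with $t=t_j$. After $L$ updates we obtain an operator dominated by $Q_{1/\kappa}$.

For $t_j\le t\le t_{j+1}$ we have $q_{t_j}\le(1+\delta\lambda_1)q_t$. By (3.5), the intensities therefore add up to at most

$$
(1+\varepsilon)^2p\,(\Phi_\kappa+v/\kappa)\,d\varrho_D\le(1+\varepsilon)^2n\varrho\,d\varrho_D .
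$$

Add an independent Poisson process carrying the missing intensity. The union $\mathcal X$ is a Poisson process with intensity $(1+\varepsilon)^2n\varrho\,d\varrho_D$. Since further points only decrease (3.1),

$$
\mathbb E\operatorname{tr}(Z^*\Pi_{\mathcal X}Z)^p\le\operatorname{tr}(Z^*Q_{1/\kappa}Z)^p.
$$

*Step 3. A fixed number of nodes.* Realize $\mathcal X$ as the first $\mathcal N$ terms of an i.i.d. sequence with density $\varrho$, where $\mathcal N$ is an independent Poisson variable with mean $(1+\varepsilon)^2n$. On the event $\mathcal N\le n$ we have $\Pi_{\mathbf X}\preceq\Pi_{\mathcal X}$. Hence

$$
\mathbb P(\mathcal N\le n)\,\mathbb E\operatorname{tr}(Z^*\Pi_{\mathbf X}Z)^p\le\operatorname{tr}(Z^*Q_{1/\kappa}Z)^p.
$$

Let $\varepsilon\to0$. A Poisson variable with integer mean $n$ has median $n$, and (3.4) follows. ∎

## 4 Regularized least squares approximation in the uniform norm

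As in [8, 14], each sample is weighted by the reciprocal of the density. The fit is penalized, is computed in $H(K)$, and is truncated afterwards.

**Algorithm 1** (Regularized weighted least squares).

*Input:* nodes $\mathbf X$, their density $\varrho$, samples $\mathbf f=(f(\mathbf x^i))_{i=1}^n$, and parameters $m\ge2$, $\tau>0$.

Find the minimizer $g\in H(K)$ of

$$
\frac1n\sum_{i=1}^n\frac{|f(\mathbf x^i)-g(\mathbf x^i)|^2}{\varrho(\mathbf x^i)}+\tau\|g\|_{H(K)}^2 .
$$

That is, $g=\sum_ic_iK_{\mathbf x^i}$, where $\big[(K(\mathbf x^i,\mathbf x^j))_{i,j}+n\tau\operatorname{diag}(\varrho(\mathbf x^i))\big]\mathbf c=\mathbf f$.

*Output:* $S^{m,\tau}_{\mathbf X}f=P_{m-1}g$.

We write

$$
\mathrm{err}(\mathbf X)=\sup_{\|f\|_{H(K)}\le1}\|f-S^{m,\tau}_{\mathbf X}f\|_\infty .
$$

**Theorem 4.1.** *Let $K$ and $\varrho_D$ be as in Section 2, and let the $n$ nodes be i.i.d. with density $\varrho$. Let $m\ge2$, $p\ge1$, $\kappa>0$ and $0<\tau\le\kappa/(2p)$.*

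(i) *If $n\varrho\ge2p\,\Phi_\kappa$ almost everywhere, then*

$$
\mathbb E\,\big(\mathrm{err}(\mathbf X)-T_m\big)_+^{2p}\le2\,\big(\kappa N_p(m)\big)^p.\tag{4.1}
$$

(ii) *Let $R>0$ and $h=\#\{k:\lambda_k>R\kappa\}$. Assume only that*

$$
n\varrho\ge2p\sum_k\log\big(1+\min\{\lambda_k/\kappa,R\}\big)|\eta_k|^2\quad\text{a.e.}\tag{4.2}
$$

*Then, for every $\xi>0$, with probability at least $1-2\xi^{-p}-2h\big(\tfrac2{1+R}\big)^p$,*

$$
\mathrm{err}(\mathbf X)\le T_m+\sqrt{2\xi\kappa N_p(m)}.
$$

*Proof.* Write $\Pi=\Pi_{\mathbf X}$ and

$$
\mathcal E(f)=(\Pi^{-1}f,f)=\|f\|_{H(K)}^2+\sum_{i=1}^n\frac{|f(\mathbf x^i)|^2}{v(\mathbf x^i)}.
$$

For $\ell\in\mathbb N$, let $Uf=(\hat f_k)_{k\le\ell}$, where $\hat f_k=(f,\eta_k)_{L_2}=\sigma_k(f,e_k)$. For a positive semidefinite $\ell\times\ell$ matrix $\mathbf C$, put $Z=U^*\mathbf C^{1/2}$ and

$$
Y_{\mathbf C}=\sup_{f\ne0}\frac{(Uf)^*\mathbf C\,(Uf)}{\mathcal E(f)}=\|Z^*\Pi Z\|.
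$$

We have $UQ_{1/\kappa}U^*=\operatorname{diag}\big(\lambda_k/(1+\lambda_k/\kappa)\big)$. Under the assumption of (i), Proposition 3.2 thus gives

$$
\mathbb E\,Y_{\mathbf C}^p\le2\Big(\frac{\lambda_1}{1+\lambda_1/\kappa}\Big)^p\|\mathbf C\|_{S_p}^p\le2\kappa^p\|\mathbf C\|_{S_p}^p.\tag{4.3}
$$

From now on, let $\mathbf C$ be admissible with $\|\mathbf C\|_{S_p}=N_p(m)$. The normal equation of Algorithm 1 reads $f-g=\Pi f$. Consequently,

$$
f-S^{m,\tau}_{\mathbf X}f=(f-P_{m-1}f)+P_{m-1}\Pi f.
$$

Let $\|f\|_{H(K)}\le1$. The first summand has uniform norm at most $T_m$. For the second, admissibility gives

$$
\|P_{m-1}\Pi f\|_\infty^2\le Y_{\mathbf C}\,\mathcal E(\Pi f)=Y_{\mathbf C}\,(f,\Pi f)\le Y_{\mathbf C}.
$$

So $\mathrm{err}(\mathbf X)\le T_m+Y_{\mathbf C}^{1/2}$ for all nodes, and (4.3) proves (i).

For (ii), let $K'$ be the kernel with the same functions $\eta_k$ and the eigenvalues $\min\{\lambda_k,R\kappa\}$. It is continuous, since only $h$ terms have changed, and it defines the same space with an equivalent norm. Denote the corresponding quantities by $\mathcal E'$ and $Y'$. Condition (4.2) is the assumption of (i) for $K'$, so (4.3) applies to $Y'$.

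Apply Markov's inequality to $Y'_{\mathbf C}$ and, if $h\ge1$, to $Y'_{\mathbf I}$ with the $h\times h$ identity matrix. This gives

$$
\mathbb P\big(Y'_{\mathbf C}>\xi\kappa N_p(m)\big)\le2\xi^{-p},\qquad\mathbb P\big(Y'_{\mathbf I}>R\kappa/2\big)\le2h\Big(\frac2{1+R}\Big)^p.
$$

Outside these two events, every $f$ satisfies

$$
\mathcal E'(f)\le\mathcal E(f)+\frac1{R\kappa}\sum_{k\le h}|\hat f_k|^2\le\mathcal E(f)+\frac12\mathcal E'(f).
$$

Hence $\mathcal E'\le2\mathcal E$, and $Y_{\mathbf C}\le2Y'_{\mathbf C}\le2\xi\kappa N_p(m)$. ∎

Minkowski's inequality turns (4.1) into (1.3). We next return to the density of [8, 14],

$$
\varrho_m=\frac12\Big(\frac1{m-1}\sum_{k<m}|\eta_k|^2+\frac{\sum_{k\ge m}|e_k|^2}{\sum_{k\ge m}\lambda_k}\Big).\tag{4.4}
$$

**Corollary 4.2.** *Let $r>1$, $n\ge3$ and $4\le m\le n/(8r\log n)$, and draw the nodes with density $\varrho_m$. Put*

$$
\kappa=\max\Big\{\lambda_m,\frac1{m-1}\sum_{k\ge m}\lambda_k\Big\},
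$$

*and let $0<\tau\le\kappa/(2r\log n)$. Then, with probability at least $1-n^{1-r}$, the quantity $\mathrm{err}(\mathbf X)^2$ is bounded by the right-hand side of (1.1) with $c_3=47$.*

*Proof.* Use Theorem 4.1(ii) with $p=r\log n$, $R=6$ and $\xi=e$. Then $h\le m-1$. Since $\log7<2$, the sum in (4.2) is at most

$$
2\sum_{k<m}|\eta_k|^2+\kappa^{-1}\sum_{k\ge m}|e_k|^2\le4(m-1)\varrho_m,
$$

so (4.2) holds. As $2/7<1/e$, the failure probability is at most $2me^{-p}\le n^{1-r}$.

By (2.2) we have $N_p(m)\le eN(m)$. Moreover, $\kappa\le\frac2m\sum_{k\ge\lfloor m/2\rfloor}\lambda_k$. Together with (2.1), this gives the constant $(2e+\sqrt2)^2<47$. ∎

**Remark 4.3** (Interpolation). For given nodes, minimal norm interpolation has the smallest worst-case error among all methods. It therefore satisfies the bounds of Theorem 4.1 for all permitted choices of $m$, $p$ and $\kappa$, without depending on any of them.

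## 5 The power of independent nodes

We now turn to polynomial orders. The second part below is the situation in which the data come from $\varrho_D$ and the density is not ours to choose.

**Corollary 5.1.** *Let $2\alpha>u\ge1$. Assume that $\sigma_k\lesssim k^{-\alpha}$ and that $N_p(k)\lesssim k^u$ for some fixed $p\in[1,\infty)$. For suitable $m$ and $\tau$, Algorithm 1 satisfies the following bounds, with constants independent of $n$.*

(i) *For nodes with density proportional to $\Phi_\kappa$, where $\kappa=m^{-2\alpha}$,*
$$\mathbb E\,\mathrm{err}(\mathbf X)\lesssim n^{-\alpha+u/2}.$$

(ii) *For nodes drawn from $\varrho_D/\varrho_D(D)$,*
$$\mathbb E\,\mathrm{err}(\mathbf X)\lesssim n^{-\alpha/u+1/2}.$$

*Proof.* Put $\kappa=m^{-2\alpha}$ and $\tau=\kappa/(2p)$. By (2.1) and (2.2), we have $T_m^2+\kappa N_p(m)\lesssim m^{u-2\alpha}$. For a suitable constant $C$,

$$
\int\Phi_\kappa\,d\varrho_D\le\sum_k\log\big(1+C(m/k)^{2\alpha}\big)\lesssim m,
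$$

$$
\|\Phi_\kappa\|_\infty\le\sum_{l\ge0}N(2^{l+1})\log\big(1+C(2^{-l}m)^{2\alpha}\big)\lesssim m^u.
$$

For large $n$, Theorem 4.1(i) therefore applies with $m\asymp n$ in case (i), and with $m\asymp n^{1/u}$ in case (ii). For the remaining $n$, use $\mathrm{err}(\mathbf X)\le2\sup_{\mathbf x}K(\mathbf x,\mathbf x)^{1/2}$. ∎

Under the weaker assumption $N(k)\lesssim k^u$, the results of [14] give these orders with $n/\log n$ in place of $n$, with high probability. By Lemma 2.1(ii), the stronger assumption holds as soon as the approximation numbers of $V_k\to\ell_\infty(D)$ satisfy $b_j\lesssim k^{u/2}j^{-\varepsilon}$ for some $\varepsilon>0$.

## 6 Examples

Let $\mathcal P_k$, $k\in\mathbb N_0$, be the $L_2$-normalized Legendre polynomials. Their tensor products $\mathcal P_{\mathbf k}$ are eigenfunctions of

$$
A=-\sum_{j=1}^d\partial_j(1-x_j^2)\partial_j
$$

with eigenvalues $\mu_{\mathbf k}=\sum_jk_j(k_j+1)$. For $s>d$, consider on $[-1,1]^d$ the kernel

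$$
\sum_{\mathbf k\in\mathbb N_0^d}(1+\mu_{\mathbf k}^s)^{-1}\mathcal P_{\mathbf k}(\mathbf x)\mathcal P_{\mathbf k}(\mathbf y).
$$

Let $D$ consist of $J$ disjoint translates of the cube, with Lebesgue measure $\varrho_D$, and let $H(K)$ be the orthogonal sum of $J$ copies of this space. For $0\le a\le1/2$ we draw the nodes with the density

$$
\varrho(\mathbf x)=\frac{c_{a,d}}J\prod_{j=1}^d(1-x_j^2)^{-a},
$$

written in the coordinates of the respective cube. The case $d=J=1$ is the univariate space of [13, 14].

**Theorem 6.1.** *Let $s>d$, $0\le a\le1/2$, $0<\delta\le1/2$ and $n\ge J\log(J/\delta)$. Put $\beta=2d(1-a)$ and*

$$
\varepsilon_n=\Big(\frac{J\log(J/\delta)}n\Big)^{(s-d)/\beta}.
$$

*There are constants $c,C>0$, depending only on $s$, $d$ and $a$, with the following properties.*

(i) *For suitable $m$ and $\tau$, Algorithm 1 satisfies $\mathbb E\,\mathrm{err}(\mathbf X)\le C\varepsilon_n$ and $\mathbb P(\mathrm{err}(\mathbf X)>C\varepsilon_n)\le\delta$.*

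(ii) *With probability at least $2\delta/3$, every method based on the values at $\mathbf X$, linear or not, has worst-case error at least $c\,\varepsilon_n$.*

*Proof.* All hidden constants depend only on $s$, $d$ and $a$.

(i) The bound $|P_k|\le1$ for the classical Legendre polynomials and Bernstein's estimate [16, Thm. 7.3.3] give

$$
\mathcal P_k(x)^2\le\min\{k+1,(1-x^2)^{-1/2}\}\le(k+1)^{1-2a}(1-x^2)^{-a}.\tag{6.1}
$$

There are at most $d\,l^{d-1}$ indices with $1+\max_jk_j=l$, and for them $1+\mu_{\mathbf k}^s\asymp l^{2s}$. In particular, the kernel series converges uniformly.

Put $p=2\log(J/\delta)\ge2\log2>1$. For $M\in\mathbb N$, let $\kappa=M^{-2s}$ and $\tau=\kappa/(2p)$. Let $V_m$ be spanned by the functions with $\mu_{\mathbf k}<M^2$ on all cubes. By (6.1), and since $\beta\le2d<2s$,

$$
T_m^2\lesssim\sum_{l\ge M/\sqrt d}l^{2d-1-2s}\lesssim M^{2d-2s},
$$

$$
\Phi_\kappa\lesssim J\varrho\sum_{l\ge1}l^{\beta-1}\log\big(1+C'(M/l)^{2s}\big)\lesssim JM^\beta\varrho.
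$$

To estimate $N_p(m)$, take the Gauss–Legendre rule with $\nu=7M$ nodes $y_j=\cos\theta_j$ and weights $\omega_j$. The nodes are symmetric about the origin, and by [16, Thms. 3.4.2 and 6.21.2],

$$
\frac1{\omega_j}=\sum_{k<\nu}\mathcal P_k(y_j)^2,\qquad\frac{(j-\frac12)\pi}{\nu+\frac12}\le\theta_j\le\frac{j\pi}{\nu+\frac12}.
$$

Together with (6.1), this gives

$$
\frac1{\omega_j}\le\frac\nu{\sin\theta_j}\le\frac{2\nu^2}{\min\{j,\nu+1-j\}},\qquad\text{hence}\qquad\Big(\sum_j\omega_j^{-p}\Big)^{1/p}\lesssim M^2 .
$$

Every $\theta\in[0,\pi]$ lies within $\pi/\nu$ of some $\theta_j$. For a polynomial $g$ of degree less than $M$, Bernstein's inequality for $g(\cos\theta)$ thus yields $\|g\|_\infty\le2\max_j|g(y_j)|$. The rule also integrates $|g|^2$ exactly.

The elements of $V_m$ have degree less than $M$ in each variable. So Lemma 2.1(i) applies to the tensor grids on the $J$ cubes, with $b=4^d$, and gives

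$$
N_p(m)\lesssim J^{1/p}M^{2d}\lesssim M^{2d}.
$$

The assumption of Theorem 4.1(i) holds whenever $C_0J\log(J/\delta)M^\beta\le n$, for a suitable constant $C_0$. If no $M\ge1$ satisfies this, then $\varepsilon_n\gtrsim1$ and the trivial bound $\mathrm{err}(\mathbf X)\lesssim1$ suffices. Otherwise take the largest such $M$. Then

$$
T_m+\sqrt{\kappa N_p(m)}\lesssim M^{d-s}\lesssim\varepsilon_n .
$$

Both claims follow from (4.1), the second by Markov's inequality and $2e^{-p}\le\delta$.

(ii) Fix $\psi\in C^\infty(\mathbb R)$ with $\psi(0)=1$ and $\psi(t)=0$ for $t\ge1$. For $0<h\le1$, put

$$
f_h(\mathbf x)=\prod_{j=1}^d\psi\Big(\frac{1-x_j}h\Big)
$$

on one of the cubes, and $f_h=0$ on the others. The substitution $t=(1-x)/h$ turns $\partial_x(1-x^2)\partial_x$ into $h^{-1}\partial_t\,t(2-ht)\partial_t$. Therefore $\|A^if_h\|_{L_2}^2\lesssim h^{d-2i}$ for $i=0$ and for $i=\lceil s/2\r,ceil$, the smallest integer not below $s/2$. Hölder's inequality for the Legendre coefficients then gives $\|f_h\|_{H(K)}^2\lesssim h^{d-s}$, whereas $\|f_h\|_\infty\ge1$.

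The support of $f_h$ lies in the corner $[1-h,1]^d$, which has probability $\pi_0\le C_1h^{\beta/2}/J$ for some $C_1\ge1$. Choose $h$ by

$$
h^{\beta/2}=\frac{J\log(J/\delta)}{2C_1n}.
$$

Then $h\le1$ and $\pi_0\le\log(J/\delta)/(2n)\le1/2$.

Let $F$ count the cubes in which this corner contains no node. We have

$$
\mathbb EF=J(1-\pi_0)^n\ge Je^{-2n\pi_0}\ge\delta,
$$

$$
\mathbb E\,F(F-1)=J(J-1)(1-2\pi_0)^n\le(\mathbb EF)^2.
$$

By the Cauchy–Schwarz inequality, $\mathbb P(F>0)\ge\mathbb EF/(1+\mathbb EF)\ge2\delta/3$. On this event, for a suitable cube, the functions $\pm f_h/\|f_h\|_{H(K)}$ produce the same data. Every method has error $\gtrsim h^{(s-d)/2}\asymp\varepsilon_n$ for one of them. ∎

For $J=1$ and $\delta=1/2$, the best possible expected error thus has the order $n^{-(s-d)/(2d)}$ for uniform nodes and $n^{-(s-d)/d}$ for Chebyshev-distributed nodes. As $J$ ranges from $1$ to $\sqrt n$, the necessary oversampling factor ranges from a constant to order $\log n$, and Theorem 4.1 attains it throughout. The lower bounds concern the given distributions and say nothing about sampling numbers.

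**Remark 6.2** (The densities of [14]). Let $d=J=1$ and $\delta=1/2$, so that $m=M+1$ in the proof above. The cases $a=0$ and $a=1/2$ together give

$$
\Phi_\kappa(x)\lesssim M\min\{M,(1-x^2)^{-1/2}\}.
$$

The right-hand side is of the order of $\sum_{k<M}\mathcal P_k(x)^2$, uniformly on $[-1,1]$, see [12]. Hence Theorem 4.1(i) applies, with $m\asymp n$, to every density that is bounded below by a fixed multiple of $\frac1{m-1}\sum_{k<m}|\eta_k|^2$. It gives

$$
\mathbb E\,\mathrm{err}(\mathbf X)\lesssim n^{-s+1}.
$$

This covers both weighted densities in [13, 14], for which the high-probability bounds stated in [13] are $(n/\log n)^{-s+1}$ and $(n/\log n)^{-s+3/2}$.
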